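\documentclass[10pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Nor}{\mathcal{N}(0,1)}

\begin{document}

\title{\textbf{Normal approximation of Yule's nonsense correlation for
Ornstein-Uhlenbeck paths: a conditioning approach.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho(T)$ be the empirical correlation on $[0,T]$ of two independent
Ornstein-Uhlenbeck processes with drift parameter $\theta>0$. Douissi,
Es-Sebaiy and Viens proved that $\sqrt{\theta T}\rho(T)$ is within
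$c(\theta)T^{-1/2}\ln T$ of the standard normal law in Kolmogorov distance,
and gave a companion bound for discrete observations. We obtain both results
from one short argument. Given one path, the numerator of $\rho(T)$ is exactly
Gaussian, and the denominator becomes independent of it once a single
direction is removed from the other path. The only estimates needed after that
are the mean and variance of two quadratic forms. No Malliavin calculus,
Stein's method or tail inequality is involved. The logarithm disappears as
well: the bound is $C(\theta T)^{-1/2}$ with $C$ universal, and sampling with
mesh $\Delta$ adds $C\theta\Delta$.
\end{abstract}

\section{Introduction}

The subject of this paper is the large-$T$ distribution of Yule's ``nonsense
correlation'' statistic
\begin{equation}\label{rho}
\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},
\end{equation}
in which, for $i,j=1,2$,
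\[
Y_{ij}(T):=\int_0^T X_i(u)X_j(u)\,du-T\bar X_i\bar X_j,\qquad
\bar X_i:=\frac1T\int_0^T X_i(u)\,du .
\]
Here $X_1,X_2$ are Ornstein-Uhlenbeck (OU) processes,
\begin{equation}\label{OU}
dX_i(t)=-\theta X_i(t)\,dt+dW^i(t),\qquad X_i(0)=0,
\end{equation}
with $\theta>0$ and with $W^1,W^2$ independent standard Brownian motions. We
also consider the Pearson correlation $\tilde\rho(n)$ of $n$ observations of
this pair, taken with mesh $\Delta_n$ over the horizon $T_n=n\Delta_n$.

Yule \cite{Yule} observed in 1926 that the empirical correlation of two
independent random walks stays widely dispersed however long they are observed.
Phillips \cite{Phillips} identified the limit law as that of \eqref{rho} for
Brownian paths, and Ernst, Shepp and Wyner \cite{ESW} computed its variance.
Its higher moments and its density are studied in \cite{ERZ,Pillai}. Mean
reversion removes the phenomenon: for OU paths, $\sqrt T\rho(T)$ is
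asymptotically normal \cite{ERZ,DEV}. The speed of convergence is the main
result of Douissi, Es-Sebaiy and Viens \cite{DEV}. They prove that for large
$T$,
\begin{equation}\label{old1}
d_{Kol}\left(\sqrt{\theta T}\rho(T),\Nor\right)\leq c(\theta)\frac{\ln T}{\sqrt T},
\end{equation}
and that if $\Delta_n\to0$ and $T_n\to\infty$, then for large $n$,
\begin{equation}\label{old2}
d_{Kol}\left(\sqrt{\theta T_n}\tilde\rho(n),\Nor\right)\leq
c(\theta)\ln(T_n)\max\left(T_n^{-1/2},(n\Delta_n^2)^{1/3}\right).
\end{equation}

Their proof applies the Malliavin-Stein method to the main term of the
numerator. It then proves exponential tail bounds for the product of the
empirical means and for the denominator, and assembles the pieces with the
inequalities of Michel and Pfanzagl \cite{MP}. A separate estimate of the
Riemann-sum error leads to \eqref{old2}. Later work also goes through Wiener
chaos. Ernst and Huang \cite{EH} obtain the rate $n^{-1/2}\sqrt{\ln n}$ for
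Gaussian AR(1) processes, with the help of an explicit characteristic
polynomial, and Douissi, Ernst and Viens \cite{DErV} treat correlated OU paths.

We give an elementary proof of \eqref{old1} and \eqref{old2}, in the stronger
form
\begin{align*}
d_{Kol}\left(\sqrt{\theta T}\rho(T),\Nor\right)&\leq \frac{C}{\sqrt{\theta T}},\\
d_{Kol}\left(\sqrt{\theta T_n}\tilde\rho(n),\Nor\right)&\leq
C\left(\frac{1}{\sqrt{\theta T_n}}+\theta\Delta_n\right),
\end{align*}
where $C$ is a universal constant (Theorems \ref{thm-cont} and \ref{thm-disc}).
In particular, the discrete central limit theorem does not need the condition
$n\Delta_n^2\to0$ of \cite{DEV}.

The method is as follows. Given $X_2$, the numerator is linear in $X_1$, so it
is a multiple of an \emph{exactly} standard normal variable $N$. There is thus
no central limit theorem to prove for the numerator. The denominator depends on
$N$, but regressing $N$ out of the centered path $X_1$ changes the norm of that
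path, which is of order $\sqrt T$, by only $O(|N|)$. Everything else is
independent of $N$. We can therefore integrate over $N$ first, and the
fluctuations of the denominator enter only through their $L^1$ norms. This is
why neither tail bounds nor logarithms appear. Sampled paths are step
functions, and the same argument applies to them directly.

The ingredients have classical sources. Conditioning on one sample and
splitting the other by regression is the textbook derivation of the null law of
the correlation coefficient for i.i.d.\ normal data \cite[Section 4.2]{And}.
Bounding the distance from a normal scale mixture to the normal law by moments
of the scale factor is also standard; see \cite{SF}. Eigenvalue expansions of
the $Y_{ij}$ are used in \cite{DEV,EH,Pillai}, and the comparison with the
stationary OU covariance appears in \cite{DEV}. Our contribution is to combine
these ideas in Proposition \ref{prop-main}, which holds for an arbitrary
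covariance. No result of the papers just cited is used in the proofs.

Section 2 collects standard facts and one calculus lemma. Section 3 contains
the argument and the theorem for continuous observations, and Section 4 reads
off the theorem for discrete observations.

\section{Preliminaries}

Throughout, $C$ and the constants implied by $O(\cdot)$ are universal, and
$\Vert\cdot\Vert$ denotes the Hilbert norm of a vector or the operator norm of
an operator.

\begin{itemize}
\item \textbf{Gaussian vectors} (see \cite[Chapter 2]{DZ}). A centered Gaussian
vector $\eta$ in a separable Hilbert space has a covariance operator $K\geq0$,
defined by $\langle Kf,g\rangle=\E[\langle\eta,f\rangle\langle\eta,g\rangle]$,
and $\tr K=\E\Vert\eta\Vert^2<\infty$. In an orthonormal eigenbasis of $K$ one
has $\eta=\sum_k\sqrt{\lambda_k}Z_ke_k$, with $Z_k$ i.i.d.\ standard normal.
Hence, for $m=1,2$, the quadratic form
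$V_m:=\langle K^{m-1}\eta,\eta\rangle=\sum_k\lambda_k^mZ_k^2$ satisfies
\begin{equation}\label{quad}
\E[V_m]=\tr K^m,\qquad
\operatorname{Var}(V_m)=2\tr K^{2m}\leq 2\Vert K\Vert^{2m-1}\tr K .
\end{equation}
If $K\neq0$, then $V_m>0$ almost surely.

\item \textbf{Norms and traces.} An integral operator $Q$ on $L^2([0,L])$ with
a bounded symmetric kernel $q\geq0$ satisfies $\tr Q^2=\iint q^2$ and
$\Vert Q\Vert\leq\sup_s\int q(s,t)\,dt$ (Schur's test). An operator $B$ of
finite rank satisfies $|\tr B|\leq\operatorname{rank}(B)\Vert B\Vert$.

\item \textbf{Kolmogorov distance.} This is the uniform distance between
distribution functions. If $S$ has a symmetric law and $N\sim\Nor$, then
\begin{equation}\label{kol}
d_{Kol}(S,\Nor)=\sup_{x>0}\left|\Prob(S>x)-\Prob(N>x)\right| .
\end{equation}
\end{itemize}

The next lemma says that the law of $1/N$ is stable under both shifts and
dilations.

\begin{lemma}\label{lem-G}
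Let $N\sim\Nor$ and $G(y):=\Prob(N>0,\ yN>1)$. For all $y,h\in\mathbb R$ and
$c>0$,
\[
|G(y+h)-G(y)|\leq|h|,\qquad |G(c^{\pm1}y)-G(y)|\leq|c-1| .
\]
\end{lemma}

\begin{proof}
The function $G$ is continuous, takes values in $[0,\frac12]$, and vanishes on
$(-\infty,0]$. For $y>0$ we have $G(y)=\Prob(N>u)$ with $u=1/y$. Writing
$\varphi$ for the normal density,
\[
0\leq G'(y)=u^2\varphi(u)\leq\tfrac12,\qquad 0\leq yG'(y)=u\varphi(u)\leq\tfrac12 .
\]
The first bound gives the first claim. The second gives
$|G(c^{\pm1}y)-G(y)|\leq\frac12|\ln c|$, which is at most $|c-1|$ when
$c\geq\frac12$. When $c<\frac12$, use $0\leq G\leq\frac12\leq|c-1|$.
\end{proof}

\section{Continuous observations}

We first scale $\theta$ out of the problem. By \eqref{OU}, the independent
centered Gaussian processes $U_i(t):=\sqrt{2\theta}\,X_i(t/\theta)$ have
covariance
\begin{equation}\label{cov}
\E[U_i(s)U_i(t)]=e^{-|s-t|}-e^{-s}e^{-t},
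\end{equation}
and $\rho(T)$ is their empirical correlation on $[0,L]$, where $L:=\theta T$.

So that the results of this section also cover discrete data, we read the paths
through a \emph{clock}. By this we mean a measurable map $\tau:[0,L]\to[0,L]$
such that, for some $\delta\geq0$,
\begin{equation}\label{clock}
0\leq t-\tau(t)\leq\delta\qquad\text{for all }t .
\end{equation}
Continuous observation is the case $\tau(t)=t$, $\delta=0$. Let $\Pi$ be the
orthogonal projection of $L^2([0,L])$ onto the functions of mean zero, and put
\[
\xi:=\Pi(U_1\circ\tau),\qquad \eta:=\Pi(U_2\circ\tau),\qquad
S:=\sqrt L\,\frac{\langle\xi,\eta\rangle}{\Vert\xi\Vert\,\Vert\eta\Vert}.
\]
For $\tau(t)=t$ we have $S=\sqrt{\theta T}\rho(T)$. The vectors $\xi$ and
$\eta$ are independent, centered and Gaussian, with a common covariance
operator $K$. We assume that $K\neq0$, which only says that the observed paths
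are not constant, so that $S$ is defined. Finally, set
\[
\alpha:=\frac{\Vert\xi\Vert}{\sqrt L},\qquad
\beta:=\frac{\Vert\eta\Vert}{\sqrt L},\qquad
\gamma:=\sqrt{\frac{\langle K\eta,\eta\rangle}{L}},\qquad
\varepsilon:=\sqrt{\frac{\Vert K\Vert}{L}} .
\]
The variables $\alpha,\beta,\gamma$ are almost surely positive.

\subsection{Exact distribution of the numerator}

\begin{lemma}\label{lem-num}
There are a standard normal variable $N$ and a variable $\alpha_0\geq0$ such
that $N$ is independent of $(\alpha_0,\beta,\gamma)$ and
\[
S=\frac{N\gamma}{\alpha\beta},\qquad |\alpha-\alpha_0|\leq\varepsilon|N| .
\]
\end{lemma}

\begin{proof}
Let $\sigma:=\sqrt{\langle K\eta,\eta\rangle}=\gamma\sqrt L$, and define
\[
N:=\frac{\langle\xi,\eta\rangle}{\sigma},\qquad a:=\frac{K\eta}{\sigma},\qquad
\alpha_0:=\frac{\Vert\xi-Na\Vert}{\sqrt L}.
\]
The formula for $S$ is immediate. Given $\eta$, the pair $(N,\xi-Na)$ is
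centered Gaussian, $N$ has variance $1$, and for every $f$,
\[
\E\left[N\langle\xi-Na,f\rangle\mid\eta\right]
=\frac{\langle K\eta,f\rangle}{\sigma}-\langle a,f\rangle=0 .
\]
So $N$ is standard normal and independent of $(\eta,\xi-Na)$, hence of
$(\alpha_0,\beta,\gamma)$. Since $K^2\leq\Vert K\Vert K$, we have
$\Vert a\Vert^2\leq\Vert K\Vert$, and the triangle inequality gives
$|\alpha-\alpha_0|\leq\varepsilon|N|$.
\end{proof}

\subsection{The denominator term}

\begin{proposition}\label{prop-main}
We have
\[
d_{Kol}(S,\Nor)\leq 2\,\E|\beta-1|+\E|\gamma-1|+2\varepsilon .
\]
\end{proposition}

\begin{proof}
The law of $S$ is symmetric, because $\xi$ can be replaced by $-\xi$, so
\eqref{kol} applies. Fix $x>0$ and let $y:=\gamma/(\beta x)$. By Lemma
\ref{lem-num}, $\{S>x\}=\{N>0,\ yN>\alpha\}$, and
\[
\{N>0,\ (y-\varepsilon)N>\alpha_0\}\subset\{S>x\}\subset
\{N>0,\ (y+\varepsilon)N>\alpha_0\}.
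\]
Condition on $(\alpha_0,\beta,\gamma)$, which is independent of $N$. If
$\alpha_0>0$, the two outer events have conditional probabilities
$G((y\mp\varepsilon)/\alpha_0)$. Apply Lemma \ref{lem-G} to each consecutive
pair in the list
\[
G\Big(\frac{y\mp\varepsilon}{\alpha_0}\Big),\quad G(y\mp\varepsilon),\quad
G(y),\quad G\Big(\frac\gamma x\Big),\quad G\Big(\frac1x\Big)=\Prob(N>x).
\]
This yields
\[
\left|\Prob(S>x\mid\alpha_0,\beta,\gamma)-\Prob(N>x)\right|
\leq|\alpha_0-1|+\varepsilon+|\beta-1|+|\gamma-1|,
\]
an inequality which is trivial if $\alpha_0=0$. Now take expectations, and use
$\E|\alpha_0-1|\leq\E|\alpha-1|+\varepsilon\E|N|\leq\E|\beta-1|+\varepsilon$.
\end{proof}

\subsection{The covariance operator}

So far we have not used the form of the covariance \eqref{cov}. It enters only
through the following lemma.

\begin{lemma}\label{lem-K}
If $\delta\leq1$, then
\[
\Vert K\Vert\leq6,\qquad \tr K=L+O(1),\qquad \tr K^2=L+O(1+\delta L).
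\]
\end{lemma}

\begin{proof}
Let $R$ be the covariance operator of $U_1\circ\tau$, so that $K=\Pi R\Pi$. Let
$g(t):=e^{-\tau(t)}$ and $Q:=R+g\otimes g$. By \eqref{cov}, $Q$ has the kernel
$q(s,t)=e^{-|\tau(s)-\tau(t)|}$, and
\[
\tr Q=\int_0^L(1-g^2)+\int_0^Lg^2=L .
\]
By \eqref{clock},
\[
e^{-\delta}e^{-|s-t|}\leq q(s,t)\leq e^{\delta}e^{-|s-t|}.
\]
Since $0\leq R\leq Q$, Schur's test gives
$\Vert K\Vert\leq\Vert R\Vert\leq\Vert Q\Vert\leq2e^{\delta}\leq6$. Since
$\iint_{[0,L]^2}e^{-2|s-t|}\,ds\,dt=L-\frac12(1-e^{-2L})$, we also get
$\tr Q^2=L+O(1+\delta L)$.

It remains to replace $Q$ by $K$ in the two traces. As $I-\Pi$ has rank one,
the operators
\begin{align*}
Q-K&=g\otimes g+(I-\Pi)R+\Pi R(I-\Pi),\\
Q^2-K^2&=Q(Q-K)+(Q-K)K
\end{align*}
have rank at most $3$ and $6$ respectively. Their norms are $O(1)$, and hence
so are their traces.
\end{proof}

\begin{proposition}\label{prop-clock}
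For every $L>0$ and every clock satisfying \eqref{clock} with $K\neq0$,
\[
d_{Kol}(S,\Nor)\leq C\left(L^{-1/2}+\delta\right).
\]
\end{proposition}

\begin{proof}
Since $d_{Kol}\leq1$, we may assume $L\geq1$ and $\delta\leq1$. We have
$\beta^2=V_1/L$ and $\gamma^2=V_2/L$. The inequality $|\sqrt v-1|\leq|v-1|$,
together with \eqref{quad} and Lemma \ref{lem-K}, gives for $m=1,2$
\[
\E\left|\sqrt{V_m/L}-1\right|
\leq\frac{|\tr K^m-L|+\sqrt{\operatorname{Var}(V_m)}}{L}
=O\left(L^{-1/2}+\delta\right).
\]
Also $\varepsilon\leq\sqrt{6/L}$. Insert these bounds in Proposition
\ref{prop-main}.
\end{proof}

Choosing $\tau(t)=t$, $\delta=0$ and $L=\theta T$, we obtain the first of our
two theorems.

\begin{theorem}\label{thm-cont}
There is a universal constant $C$ such that for all $\theta>0$ and $T>0$,
\[
d_{Kol}\left(\sqrt{\theta T}\rho(T),\Nor\right)\leq\frac{C}{\sqrt{\theta T}} .
\]
In particular, \eqref{old1} holds for $T\geq e$, and $\sqrt T\rho(T)$ converges
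in law to $\mathcal N(0,1/\theta)$ as $T\to\infty$.
\end{theorem}

\begin{remark}
A remark in \cite{DEV} states, without the details, that the constant in
\eqref{old1} is $O(\theta^{-1/2})$ for $\theta>1$. Theorem \ref{thm-cont} gives
$c(\theta)=C\theta^{-1/2}$ for every $\theta>0$. We do not claim that the rate
$T^{-1/2}$ is optimal.
\end{remark}

\section{Discrete observations}

Let $n\geq2$, and suppose that $X_1$ and $X_2$ are recorded only at the times
$t_k=k\Delta_n$, $0\leq k<n$. With $T_n=n\Delta_n$ and
$\tilde X_i(n):=\frac1n\sum_{k=0}^{n-1}X_i(t_k)$, the discrete statistic is
\[
\tilde\rho(n):=\frac{\tilde Y_{12}(n)}{\sqrt{\tilde Y_{11}(n)\tilde Y_{22}(n)}},
\qquad
\tilde Y_{ij}(n):=\Delta_n\sum_{k=0}^{n-1}X_i(t_k)X_j(t_k)-T_n\tilde X_i(n)\tilde X_j(n).
\]

\begin{theorem}\label{thm-disc}
There is a universal constant $C$ such that for all $\theta>0$, $n\geq2$ and
$\Delta_n>0$,
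\[
d_{Kol}\left(\sqrt{\theta T_n}\tilde\rho(n),\Nor\right)\leq
C\left(\frac1{\sqrt{\theta T_n}}+\theta\Delta_n\right).
\]
In particular, \eqref{old2} holds as soon as $T_n\geq e$ and $\Delta_n\leq1$,
and $\sqrt{T_n}\tilde\rho(n)$ converges in law to $\mathcal N(0,1/\theta)$
whenever $T_n\to\infty$ and $\Delta_n\to0$.
\end{theorem}

\begin{proof}
The sums above are the integrals in \eqref{rho} for the step functions equal to
$X_i(t_k)$ on $[t_k,t_k+\Delta_n)$. Therefore $\sqrt{\theta T_n}\tilde\rho(n)$
is the variable $S$ of Section 3, with
\[
L=\theta T_n,\qquad \delta=\theta\Delta_n,\qquad
\tau(t)=\delta\lfloor t/\delta\rfloor .
\]
Here $K\neq0$ because $X_i(t_1)\neq X_i(t_0)$ almost surely, so Proposition
\ref{prop-clock} gives the bound. If $T_n\geq e$ and $\Delta_n\leq1$, then
$\ln T_n\geq1$ and $\Delta_n\leq(T_n\Delta_n)^{1/3}=(n\Delta_n^2)^{1/3}$. This
gives \eqref{old2} with $c(\theta)=C(\theta^{-1/2}+\theta)$.
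\end{proof}

\begin{example}
For $\Delta_n=n^{-\lambda}$ with $0<\lambda<1$, Theorem \ref{thm-disc} gives
\[
d_{Kol}\left(\sqrt{\theta T_n}\tilde\rho(n),\Nor\right)\leq c(\theta)\times
\begin{cases}
n^{-\lambda} & \text{if } 0<\lambda\leq\frac13,\\[2pt]
n^{-(1-\lambda)/2} & \text{if } \frac13\leq\lambda<1 .
\end{cases}
\]
The bound is smallest at $\lambda=\frac13$, where it is of order $n^{-1/3}$.
The best order available from \eqref{old2} is $n^{-1/7}\ln n$, at
$\lambda=\frac57$.
\end{example}

\begin{remark}
The bound of Theorem \ref{thm-disc} has the same order as that of Theorem
\ref{thm-cont} once $\Delta_n$ is of order $T_n^{-1/2}$, that is, with about
$T_n^{3/2}$ observations. For \eqref{old2} to match \eqref{old1}, about
$T_n^{7/2}$ observations are needed.
\end{remark}

\end{document}
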